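\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{statement}{Statement}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Strong NP-Hardness for\\ Line Segment Inspection with Two Drones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drones that inspect a row of pipes must return periodically to a base station to replace their batteries. Given disjoint segments on a line and a bound on the length of a tour, the goal is to cover the segments while minimizing the makespan, the largest total distance flown by one drone. D\'iaz-B\'a\~nez, Higes, Kasiuk and Ventura gave the theorem that this problem, with rational input, is strongly NP-hard for two drones. We present a short proof. After a classical change of variable, the length of a tour is a rational function with two terms. The hard instances can then be written in closed form, with polynomially bounded numerators and denominators. One inequality on the total length replaces the analysis of segments shared between the drones.
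\end{abstract}

\section{Introduction}

Power lines, pipelines and the receiver tubes of solar plants are long, straight structures that are conveniently inspected from the air. A battery rarely lasts for a whole row, so the work is divided into tours of bounded length from a base station. For segments on one line and a single drone, the fastest plan can be computed in polynomial time \cite{Bereg}. The main theorem of D\'iaz-B\'a\~nez, Higes, Kasiuk and Ventura \cite[Theorem 4.9]{DHKV} states that a second drone makes the problem strongly NP-hard. The input is rational, and \emph{strongly} has the meaning of \cite{Wojtczak}, on which that theorem is based: hardness persists when all numerators and denominators are written in unary.

This paper gives a simpler proof of that theorem. We keep the plan of \cite{DHKV}. One takes a partition problem on rational numbers, pads it with zeros, adds a large constant to every number, and represents each number by a segment so that no tour can reach two segments. Two changes remove most of the work.

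\begin{itemize}
\item \emph{The segments are explicit.} In \cite{DHKV} they are placed on alternating sides of the base by a recursion of equations involving square roots. We put the base far from the line and use a parameter in which a tour has length $v+h^2/u$. Each segment is then found independently of the others, from one linear equation. This also gives the polynomial bound on the numbers that strong hardness requires, which the recursion does not provide (Remark~\ref{rem:size}).
\item \emph{No exchange argument is needed.} The proof in \cite{DHKV} describes all optimal solutions, and for this it must exclude segments shared by the two drones (Lemmas 4.11--4.15 and Statement 2 there). We ask only whether the makespan can equal half of the minimum total length. At that threshold there is no length to spare for an additional tour.
\end{itemize}

Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:prob} fixes the definitions. The proof is in Section~\ref{sec:np}, and Section~\ref{sec:concl} closes with a question.

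\section{Related Work}\label{sec:rw}

Arc routing with drones, in which a vehicle may enter and leave a required line at any point, was studied by Campbell et al.\ \cite{Campbell}, who gave heuristics for the planar problem. Bereg et al.\ \cite{Bereg} considered segments on one line and one drone, and minimized both the number of tours and the total length in polynomial time. The min-max version is the subject of \cite{DHKV}, which also contains approximation algorithms and experiments. We know of no other proof of its strong NP-hardness.

Partition has a pseudo-polynomial algorithm for integers, but Wojtczak \cite[Theorem 5]{Wojtczak} showed that it is strongly NP-complete for rationals. His idea is to encode the clauses of a formula by telescoping differences of reciprocals of primes. The proof in \cite{DHKV} uses his theorem as a black box. For completeness we prove the form we need, applying his encoding to a satisfiability problem of Darmann and D\"ocker \cite{DD}. Our parametrization of the line is Euler's classical substitution $u=x+\sqrt{x^2+h^2}$.

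\section{Problem Statement}\label{sec:prob}

Let $\alpha$ be a finite set of disjoint segments on the $x$-axis, let $B$ be a base station outside the axis, and let $L>0$. The coordinates and $L$ are rational. A \emph{tour} $t$ is a closed path from $B$ of length $\ell(t)\le L$. For a finite collection $T$ of tours, $\ell(T)$ is the sum of their lengths. Tours flown by different drones are counted separately.

\begin{problem}[$k$-Min-Makespan \cite{DHKV}]
Given $\alpha$, $B$ and $L$, find collections of tours $T_1,\dots,T_k$ that together cover every point of every segment of $\alpha$ and minimize the makespan $\max_j\ell(T_j)$.
\end{problem}

In the decision version we are also given a rational $D$ and ask for a cover of makespan at most $D$. By the triangle inequality, a tour through two points $p,q$ is at least as long as the triangle $BpqB$. The covers we construct use only such triangles, so the proof also applies if tours are required to be triangular.

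\section{NP-Hardness}\label{sec:np}

We reduce from the partition problem for rationals. For a set $A$ of indices, write $s(A)=\sum_{i\in A}s_i$.

\subsection{The Finite Partition Problem}

The following lemma is a normalized form of Wojtczak's theorem.

\begin{lemma}\label{lem:partition}
Given positive rationals $s_1,\dots,s_n,\sigma$ with $s_1+\dots+s_n=2\sigma<1$, it is NP-hard to decide whether $s(A)=\sigma$ for some $A\subseteq\{1,\dots,n\}$, even if all numerators and denominators are bounded by a fixed polynomial in $n$.
\end{lemma}

\begin{proof}
The following problem is NP-complete \cite{DD}: given $m$ clauses of three distinct unnegated variables, with every variable in exactly four clauses, decide whether some assignment gives each clause both a true and a false variable. Add one new variable to each clause, obtaining four-element sets $C_1,\dots,C_m$ of variables $1,\dots,n$, where $n\ge m$. The required assignment exists if and only if some set $A$ of variables has $|A\cap C_j|=2$ for all $j$.

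Let $5=p_1<\dots<p_{m+1}$ be consecutive primes, and put
\[
q_j=\frac1{p_j}-\frac1{p_{j+1}},\qquad
s_i=\sum_{j:\,i\in C_j}q_j,\qquad
\sigma=2\sum_{j=1}^m q_j=\frac25-\frac2{p_{m+1}}.
\]
Then $\sum_i s_i=2\sigma<1$. All numerators and denominators are at most $p_{m+1}^8$, and $p_{m+1}=O(m\log m)$ by Chebyshev's bound, so the numbers are polynomially bounded and computable in polynomial time.

We have $s(A)-\sigma=\sum_j d_jq_j$, where $d_j=|A\cap C_j|-2$. This vanishes if all $d_j$ do. Otherwise, take the first $j$ with $d_j\ne0$. The sum is $d_j/p_j$ plus a fraction whose denominator is a product of larger primes, and it is nonzero because $0<|d_j|\le2<p_j$.
\end{proof}

\subsection{The construction}

Take an instance $S$ of Lemma~\ref{lem:partition} and append $n$ zeros, $s_{n+1}=\dots=s_{2n}=0$.

\begin{itemize}
\item \emph{Step 1: base, range and threshold.} Set
\[
h=64n^2,\qquad B=(0,h),\qquad L=2h+2,\qquad D=n(2h+1)+\sigma .
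\]
The intended tour lengths are $w_i=2h+1+s_i$ for $i=1,\dots,2n$. They satisfy $w_i<L$ and $\sum_i w_i=2D$.

\item \emph{Step 2: segments.} For $u>0$, let $P(u)=\bigl(\tfrac12(u-h^2/u),\,0\bigr)$. As $u$ increases, $P(u)$ runs through the axis from left to right. Let $\alpha_S=\{a_1,\dots,a_{2n}\}$, where
\[
a_i=[P(u_i),P(v_i)],\qquad u_i=h+4i,\qquad v_i=w_i-\frac{h^2}{u_i}.
\]
\end{itemize}

\subsection{Main Theorem}

We use two properties of the construction, both verified in Section~\ref{sec:statements}.

\begin{statement}\label{st:1}
We have $u_i<v_i<u_i+2$ for all $i$, so the segments are well defined and disjoint. The triangle $t_i=B\,P(u_i)\,P(v_i)\,B$ is a tour of length $w_i$ that covers $a_i$.
\end{statement}

\begin{statement}\label{st:2}
No tour meets two segments of $\alpha_S$. In any cover, the tours that meet $a_i$ have total length at least $w_i$, with equality only if there is just one of them.
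\end{statement}

\begin{theorem}\label{thm:main}
The $2$-Min-Makespan problem is strongly NP-hard. That is, the problem and its decision version are NP-hard even when the numerators and denominators of all input numbers are bounded by a fixed polynomial in the number of segments.
\end{theorem}

\begin{proof}
Every number in the construction is obtained from $n$, $i$, $s_i$ and $\sigma$ by a constant number of arithmetic operations. Hence the construction takes polynomial time, and all numerators and denominators are polynomially bounded in $n$. We claim that a cover of makespan at most $D$ exists if and only if $s(A)=\sigma$ for some $A$.

Suppose that $s(A)=\sigma$ with $A\subseteq\{1,\dots,n\}$. Add indices of zeros to $A$ until $|A|=n$. The tours $t_i$ with $i\in A$ have total length $n(2h+1)+\sigma=D$, and the remaining tours $t_i$ have total length $2D-D=D$. Give one group to each drone.

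Conversely, let $T_1,T_2$ be a cover of makespan at most $D$. By Statement~\ref{st:2},
\[
2D\ \ge\ \ell(T_1)+\ell(T_2)\ \ge\ \sum_{i=1}^{2n}w_i\ =\ 2D .
\]
Equality holds throughout. Thus $\ell(T_1)=D$, each $a_i$ is met by a single tour, of length $w_i$, and there is no other tour of positive length. Let $A$ be the set of indices of the segments met by $T_1$. Then
\[
|A|(2h+1)+s(A)=\ell(T_1)=n(2h+1)+\sigma .
\]
Both $s(A)$ and $\sigma$ lie in $[0,1)$, so comparing fractional parts gives $s(A)=\sigma$. Dropping the zeros proves the claim.

An optimal cover also decides $S$: read off $A$ from $T_1$ and test whether $s(A)=\sigma$. Both versions are therefore NP-hard by Lemma~\ref{lem:partition}.
\end{proof}

\subsection{Proofs of Statement 1 and Statement 2}\label{sec:statements}

Since $(u-h^2/u)^2+4h^2=(u+h^2/u)^2$, the distance from $B$ to $P(u)$ is $\frac12(u+h^2/u)$. For $0<u\le v$, adding the three sides shows that the triangle $B\,P(u)\,P(v)\,B$ has length
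\begin{equation}\label{eq:length}
v+\frac{h^2}{u}\ =\ 2h+(v-u)+\frac{(u-h)^2}{u}.
\end{equation}

\begin{proof}[Proof of Statement~\ref{st:1}]
By the definitions of $u_i$ and $v_i$,
\[
v_i-u_i=w_i-2h-\frac{(u_i-h)^2}{u_i}=1+s_i-\frac{16i^2}{u_i}.
\]
This lies strictly between $0$ and $2$, because $0\le s_i<1$ and $16i^2\le h<u_i$. By \eqref{eq:length}, the length of $t_i$ is $v_i+h^2/u_i=w_i<L$.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:2}]
Let $P(u)\in a_i$ and $P(v)\in a_j$ with $i<j$. Then $u<u_i+2$ and $v\ge u_i+4$. By \eqref{eq:length}, a closed path through $B$ and these two points has length at least $2h+(v-u)>L$, so it is not a tour.

If only one tour of a cover meets $a_i$, it contains both endpoints of $a_i$ and has length at least $\ell(t_i)=w_i$. If two or more do, each travels from $B$ to the axis and back, so their total length is at least $4h>w_i$.
\end{proof}

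This completes the proof of Theorem~\ref{thm:main}. The following comparison is not needed for it.

\begin{remark}\label{rem:size}
Equations (1)--(3) of \cite{DHKV} take $h=L/3$ and define points $y_0,\dots,y_{2n}$ such that consecutive ones form with $B$ a triangle of length exactly $L$. Write $y_i=P(z_i)$. Those conditions give $z_0>2h$ and, by our length formula, $z_{i+1}=3h-h^2/z_i$. Hence every $z_i$ exceeds $2h$, and
\[
|z_{i+2}-z_{i+1}|=\frac{h^2}{z_iz_{i+1}}\,|z_{i+1}-z_i|\le\frac14\,|z_{i+1}-z_i| .
\]
The last segment of that construction lies between $y_{2n-1}$ and $y_{2n}$, so its length is positive but $O(16^{-n}L)$. Its endpoints and $L$ therefore cannot all have polynomially bounded numerators and denominators. This is why we changed the position of the segments as well as the analysis.
\end{remark}

\section{Conclusions and future research}\label{sec:concl}

The strong NP-hardness of the two-drone problem follows from the rational partition problem, the identity \eqref{eq:length} and one comparison of total lengths. As in \cite{DHKV}, the reduction depends on rational input, and clearing the denominators produces exponentially large integers. It would be interesting to know whether the problem remains NP-hard when the coordinates and $L$ are polynomially bounded integers. Neither reduction addresses that question.

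\end{document}
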